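# ON CERTIFYING THE DIFFUSION COEFFICIENT FROM LOW FREQUENCY DATA: A CRITICAL DIMENSION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. – A stationary diffusion with generator $\operatorname{div}(f\nabla)$ on the $d$-dimensional torus is observed at times $0,1,\dots,n$. The scalar coefficient $f$ is bounded below, Lipschitz continuous, and lies in a Sobolev ball of order $s\ge1$. We ask how small an $L^2$ confidence ball can be, with probability $1-\alpha_n$, when $f$ belongs to a parametric family, if the ball must remain valid when $f$ does not. Suppose that the family contains a smooth interior point of the class and that $n^{-\nu}\le\alpha_n\le1/16$. Then the optimal random rate in the sense of Lepski is
$$\big(\sqrt{\log\alpha_n^{-1}}\big/n\big)^{2s/(4s+4+d)}\ \text{ if } d\le4s+4,\qquad \big(\log\alpha_n^{-1}\big/n\big)^{s/(4s+4)}\ \text{ if } d>4s+4 .$$
This is also the minimax separation rate for testing the family. Beyond dimension $4s+4$ the exponent no longer depends on $d$, although the exponent for estimating $f$ tends to zero. The cause is time reversibility.

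For $s\ge2$ we also prove that honest confidence balls can adapt to a given smoothness $t>s$ if and only if $t\le 2s(d+2)/(\min(d,4s+4)+4)$. This range grows linearly with $d$, whereas in Gaussian white noise it ends at $2s$.

AMS classification: 62G15; 62G10; 62M05

## 1. Introduction

A parametric model for a diffusion coefficient promises a small error, but the promise is void if the model is wrong. The question studied here is how much accuracy the data themselves can certify. Three lines of work bear on it.

1. Hoffmann [11] treated a scalar diffusion sampled at high frequency, using the random normalizing factors of Lepski [16] (see also [12]). For a Lipschitz coefficient, a correct parametric guess improves the certified accuracy from $n^{-1/3}$ to $(\sqrt{\log\alpha_n^{-1}}/n)^{2/5}$, as it would in white noise.

2. In white noise, the size of an honest $L^2$ confidence ball is limited by the minimax rate of testing. As a result, balls that are honest for smoothness $s$ adapt only up to smoothness $2s$ (Cai and Low [6], Robins and van der Vaart [19]). For a linear inverse problem of degree one, the testing rate is $n^{-2s/(4s+4+d)}$ (see [14]). Its exponent tends to zero as $d$ grows.

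3. When a diffusion is sampled at a fixed lag, recovering its coefficient is a nonlinear inverse problem. Gobet, Hoffmann and Reiss [9] found the minimax rates for $d=1$. For the generator $\operatorname{div}(f\nabla)$ in a domain of $\mathbf R^d$, Nickl [18] and Alberti, Barnes, Jambhale and Nickl [2] proved stability estimates and convergence rates; the high frequency case is in [13]. Specification tests for sampled diffusions exist [1, 10]. To our knowledge, neither the minimax separation rate nor the optimal size of a confidence ball for the diffusion coefficient is known at a fixed lag, even for $d=1$.

We solve the problem of [11] for the periodic version of the model of [18], in every dimension. The distance between two transition densities is equivalent to the $H^{-1}$ distance between the coefficients, so one expects the rates of a linear inverse problem of degree one. This is correct for estimation. For testing and for confidence balls it is correct only when $d\le4s+4$. For a Lipschitz coefficient and a fixed confidence level, the best certified accuracy is $n^{-2/(8+d)}$ up to dimension $8$, and $n^{-1/8}$ in every higher dimension.

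The mechanism is the following. To certify a candidate $g$, one must estimate the squared norm of a regression function $m(x)=\mathbb E[z(X_i,X_{i+1})\mid X_i=x]$, where $z$ is a residual of the model $g$. The usual estimators multiply residuals observed at nearby points, and nearby points are scarce in high dimension. But the process is reversible. Given $X_i$, the past $X_{i-1}$ and the future $X_{i+1}$ are independent and have the same law. Each design point therefore carries two replicates, and $\|m\|^2$ can be estimated at rate $n^{-1/2}$ without smoothing.

The harder part is to show that no other feature of the dependence, and no nonlinear effect, gives more. We bound the second moment of a likelihood ratio through the top eigenvalue of a symmetric transfer operator. The prior is a random medium, corrected so as to cancel its leading effect on the effective diffusivity.

Several ingredients are borrowed. Our residuals are the eigenfunction estimating functions of Kessler and Sørensen [15]. Hansen and Scheinkman [10] derived moment conditions from time reversal, and products of replicates are a classical device (see e.g. [20]). A dimension-free radius $n^{-1/4}$ also occurs in regression with known noise variance [4, 17]; here the variance of the residuals is unknown. Estimating the loss on a second sample follows [19]. The analytic preliminaries build on [2, 18]. The correction in the prior is the second order effective medium formula [5].

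### 1.1. Statistical setting

Let $\mathbf T=(\mathbf R/2\pi\mathbf Z)^d$, with its uniform probability measure. We write $\|\cdot\|$ for $L^2$ norms and $\|u\|_{H^a}^2=\sum_{\xi\in\mathbf Z^d}(1+|\xi|^2)^a|\hat u(\xi)|^2$. We observe $X_0,X_1,\dots,X_n$, where
$$dX_\tau=\nabla f(X_\tau)\,d\tau+\sqrt{2f(X_\tau)}\,dW_\tau,\qquad X_0\text{ uniform on }\mathbf T. \tag{1.1}$$
Any other fixed lag amounts to multiplying $f$ by a constant. Fix $L>1$ and, for $s\ge1$, let
$$\Sigma_s=\{f:\ L^{-1}\le f\le L,\ \ \|\nabla f\|_\infty\le L,\ \ \|f\|_{H^s}\le2L\},$$
where $\|\nabla f\|_\infty$ is the Euclidean Lipschitz constant. For $s=1$ the last constraint is redundant, so $\Sigma_1$ is a Lipschitz class.

For $f\in\Sigma_1$, equation (1.1) has a unique weak solution, with law $\mathbb P_f$. For any function $u$, put $A_u=-\operatorname{div}(u\nabla)$. The transition operator of $X$ is $P_f^\tau=e^{-\tau A_f}$, and it has a symmetric kernel $p_f^\tau$. We omit $\tau$ when $\tau=1$.

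### 1.2. Statement of the problem and objectives

We know that $f\in\Sigma_s$, and we suspect that $f$ lies in a family $\Sigma_0$ of the following kind.

*Assumption A.* –

1. $\Sigma_0=\{f_\theta:\theta\in\Theta\}\subset\Sigma_s$, where $\Theta$ is a bounded subset of a Euclidean space and $\theta\mapsto f_\theta$ is Hölder continuous into $L^2$.
2. $\Sigma_0$ contains a $C^\infty$ function $f_0$ for which all the inequalities defining $\Sigma_s$ are strict.

The minimax rate of estimation over $\Sigma_s$ is $\psi_n(s)=n^{-s/(2s+2+d)}$ (Proposition 3). Following [11, 16], a *random normalizing factor* (r.n.f.) is a statistic $\rho_n$ with values in $(0,\psi_n(s)]$. The risk of an estimator $T_n$ normalized by $\rho_n$ is
$$\mathbf R_n(T_n,\rho_n)=\sup_{f\in\Sigma_s}\mathbb E_f\big[\rho_n^{-2}\|T_n-f\|^2\big].$$
If this risk is at most $C$, the ball with centre $T_n$ and radius $\sqrt{C/\gamma}\,\rho_n$ has coverage $1-\gamma$ on all of $\Sigma_s$.

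DEFINITION 1. – The *characteristic* of $\rho_n$ at level $\alpha_n$ is
$$\chi_n(\rho_n)=\inf\Big\{r>0:\ \inf_{f\in\Sigma_0}\mathbb P_f(\rho_n\le r)\ge1-\alpha_n\Big\}.$$

DEFINITION 2. – An r.n.f. $\rho_n^*$ is *optimal* if $\mathbf R_n(T_n,\rho_n^*)$ is bounded for some estimator, while $\inf_{T_n}\mathbf R_n(T_n,\rho_n)\to\infty$ whenever $\chi_n(\rho_n)/\chi_n(\rho_n^*)\to0$.

Our first objective is to construct an optimal r.n.f. The second is to replace $\Sigma_0$ by a smoother nonparametric class.

### 1.3. Organization of the paper

Section 2 provides the pilot estimators. Section 3 contains the main result and its counterparts for adaptation and testing. The proofs are in Section 4, except for one computation, which is in Appendix A.

## 2. Preliminary results

For $g\in\Sigma_1$, let $(\lambda_j,e_j)_{j\ge1}$ be real orthonormal eigenpairs of $A_g$ on the functions of mean zero, in increasing order. Given $J\ge1$, define two $\mathbf R^J$-valued functions:
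$$z(x,y)=\big(e_j(y)-e^{-\lambda_j}e_j(x)\big)_{j\le J},\qquad m=\big((P_f-P_g)e_j\big)_{j\le J}. \tag{2.1}$$
Thus $m(x)=\mathbb E_f[z(X_0,X_1)\mid X_0=x]$.

PROPOSITION 1. – *There is $J=J(d,L)$ such that, uniformly in $f,g\in\Sigma_1$,*
$$\|m\|\asymp\|p_f-p_g\|\asymp\|f-g\|_{H^{-1}},\qquad \|m\|_{H^1}\asymp\|f-g\|.$$

Related estimates for smoother coefficients are in [2, 18]. We fix this $J$. By interpolation,
$$\|f-g\|\le C\|f-g\|_{H^{-1}}^{s/(s+1)},\qquad f,g\in\Sigma_s. \tag{2.2}$$

For $n\ge20$, let $n_1=\lfloor n/4\rfloor$ and define three blocks of indices $I_b=b(n_1+2)+\{1,\dots,n_1\}$, $b=0,1,2$. For a finite set $\mathcal G\subset\Sigma_1$, let $\hat g(\mathcal G)$ minimize over $g\in\mathcal G$ the contrast
$$\|p_g\|^2-\frac2{n_1}\sum_{i\in I_0}p_g(X_i,X_{i+1}). \tag{2.3}$$

### 2.1. Parametric estimation

By Assumption A1, $\Sigma_0$ contains an $n^{-1}$-net $\mathcal G_0$ for the $L^2$ norm whose cardinality is polynomial in $n$. Put $T_n^{(0)}=\hat g(\mathcal G_0)$.

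PROPOSITION 2. – *Under Assumption A1, for each $\nu>0$ there is $C$ such that*
$$\sup_{f\in\Sigma_0}\mathbb P_f\Big(\|T_n^{(0)}-f\|_{H^{-1}}^2>C\frac{\log n}n\Big)\le Cn^{-\nu-1}.$$

### 2.2. Nonparametric estimation

Let $\mathcal G_s\subset\Sigma_s$ be a smallest net of $\Sigma_s$ of radius $n^{-(s+1)/(2s+2+d)}$ for the $H^{-1}$ norm. Put $T_n^*=\hat g(\mathcal G_s)$.

PROPOSITION 3. – *The risk $\mathbf R_n(T_n^*,\psi_n(s))$ is bounded, and $\liminf_n\inf_{T_n}\mathbf R_n(T_n,\psi_n(s))>0$.*

We make no claim of computational efficiency for $T_n^*$.

## 3. Main result

### 3.1. Construction of $\rho_n^*$ and main result

Let $g$ be a pilot estimator computed from the block $I_0$, and let $z$ be its residual (2.1). The statistic that exploits reversibility is
$$Q_n=\frac1{n_1}\sum_{i\in I_1}z(X_i,X_{i-1})\cdot z(X_i,X_{i+1}).$$
We also need a conventional quadratic statistic. With $K_N(x)=\sum_{|\xi|_\infty\le N}e^{i\xi\cdot x}$, put
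$$w_b(x)=\frac1{n_1}\sum_{i\in I_b}K_N(x-X_i)\,z(X_i,X_{i+1}),\qquad U_{N,a}=\langle w_1,w_2\rangle_{H^a},\quad a=0,1.$$

Write $\ell=\log\alpha_n^{-1}$ and set
$$N=\begin{cases}(n^2/\ell)^{1/(4s+4+d)}&\text{if }d\le4s+4,\\ (n/\ell)^{1/(4s+4)}&\text{if }d>4s+4,\end{cases}\qquad \varphi_n=N^{-s},\qquad\delta=N^{-s-1}. \tag{3.1}$$
Take $g=T_n^{(0)}$. For a constant $C_*$, we accept the parametric model on the event
$$\mathcal A=\begin{cases}\{U_{N,0}\le\delta^2+C_*\sqrt{\ell/n}\,\|w_1\|\}&\text{if }d\le4s+4,\\ \{Q_n\le C_*\delta^2\}&\text{if }d>4s+4.\end{cases}$$
Finally, $(T_n^{**},\rho_n^*)$ equals $(T_n^{(0)},\varphi_n)$ on $\mathcal A$ and $(T_n^*,\psi_n(s))$ otherwise.

THEOREM 1. – *Let $d\ge1$ and $s\ge1$. Suppose that Assumption A holds and that $n^{-\nu}\le\alpha_n\le1/16$ for some $\nu>0$. If $C_*$ is large enough, there are $c,C>0$ such that for all large $n$:*

(i) *$\chi_n(\rho_n^*)\le\varphi_n$ and $\mathbf R_n(T_n^{**},\rho_n^*)\le C$;*

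(ii) *every estimator $T_n$ and every r.n.f. $\rho_n$ satisfy $\mathbf R_n(T_n,\rho_n)\ge c\,\varphi_n^2/\chi_n(\rho_n)^2$.*

*Hence $\rho_n^*$ is optimal, and the optimal random rate is*
$$\varphi_n=\Big(\frac{\sqrt{\log\alpha_n^{-1}}}{n}\Big)^{\frac{2s}{4s+4+d}}\ \text{ if }d\le4s+4,\qquad \varphi_n=\Big(\frac{\log\alpha_n^{-1}}{n}\Big)^{\frac{s}{4s+4}}\ \text{ if }d>4s+4 .$$

*Remark 1.* – Part (i) uses only Assumption A1. Part (ii) uses only the point $f_0$. The rate is therefore the same at every smooth interior point, constant or not.

*Remark 2.* – A perturbation of amplitude $N^{-s}$ and frequency $N$ moves the transition density by $\delta$. Lemma 6 bounds the evidence for its presence by $n^2\delta^4N^{-d}+n\delta^4$. The first term counts pairs of observations within distance $1/N$ of each other. The second counts the replicates.

### 3.2. Discussion

#### 3.2.1. Links to adaptive estimation

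Fix $0<\alpha\le1/16$ and $t>s$. A random ball with centre $T_n$ and radius $\hat r_n$ is *honest* if $\inf_{f\in\Sigma_s}\mathbb P_f(\|T_n-f\|\le\hat r_n)\ge1-\alpha$. It has *size $r$ on $\Sigma_t$* if $\inf_{f\in\Sigma_t}\mathbb P_f(\hat r_n\le r)\ge1-\alpha$. Put
$$d_*=\min(d,4s+4),\qquad r_n=\max\big(\psi_n(t),\ n^{-2s/(4s+4+d_*)}\big).$$

THEOREM 2. – *Let $t>s\ge1$. There are $c,C>0$ such that for all large $n$:*

(i) *No honest ball has size $cr_n$ on $\Sigma_t$.*

(ii) *Suppose that*
$$d\le4t+4\qquad\text{or}\qquad d\,\big((s-1)t+2s\big)\ge4(t+1)(t-s), \tag{3.2}$$
*which is always true when $s\ge2$. Then there is an honest ball of size $Cr_n$ on $\Sigma_t$ whose radius never exceeds $C\psi_n(s)$.*

*In particular, for $s\ge2$, honest balls attaining the minimax rates on both $\Sigma_s$ and $\Sigma_t$ exist if and only if*
$$t\le\frac{2s(d+2)}{d_*+4}.$$

For $d\ge4s+4$ the bound equals $s(d+2)/(2s+4)$, and it exceeds $2s$ as soon as $d>4s+6$. We leave open the optimal size when $s<2$ and (3.2) fails.

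#### 3.2.2. Links to testing

Let $\mathcal W_n(h)$ be the set of $f\in\Sigma_s$ at $L^2$ distance at least $h\varphi_n$ from $\Sigma_0$.

THEOREM 3. – *Under the assumptions of Theorem 1, there are $c,C>0$ such that for all large $n$:*

(i) *The test that rejects on $\mathcal A^c$ has level $\alpha_n$ on $\Sigma_0$, and its error of the second type on $\mathcal W_n(h)$ is at most $C/h^2$.*

(ii) *Every test of level $\alpha_n$ on $\Sigma_0$ has an error of the second type at least $1/3$ somewhere on $\mathcal W_n(c)$.*

The last theorem shows that a dimension-free exponent requires neither a scalar coefficient nor a uniform invariant law. It also shows that, for testing constancy, the constants can be made free of $d$ as well. We do not claim that its exponent is optimal.

THEOREM 4. – *Fix $\alpha\in(0,1)$ and let $n\ge20$.*

(i) *Consider stationary diffusions on $\mathbf T$ with generator $\mu^{-1}\operatorname{div}(\mu\Gamma\nabla)$. Here the probability density $\mu$ and the symmetric matrix field $\Gamma$ are $L$-Lipschitz, and the values of $\mu$ and the eigenvalues of $\Gamma$ lie in $[L^{-1},L]$. For each $C^\infty$ pair $(\Gamma_0,\mu_0)$ in this class, the hypothesis $(\Gamma,\mu)=(\Gamma_0,\mu_0)$ can be tested against $\|\Gamma-\Gamma_0\|\ge Cn^{-1/12}$ with both errors at most $\alpha$. The constant $C$ depends on $d,L,\alpha,\Gamma_0,\mu_0$.*

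(ii) *In model (1.1) with $f\in\Sigma_1$, let*
$$\hat c_l=\frac1{d(n-1)}\sum_{i=0}^{n-2}\sum_{k=1}^d\cos\big(X_{i+l}^k-X_i^k\big),\qquad l=1,2 .$$
*The test that rejects when $\hat c_2-\hat c_1^2>C'n^{-1/2}$ separates "$f$ is constant" from $\|f-\int f\|\ge Cn^{-1/12}$ with both errors at most $\alpha$. The constants $C$ and $C'$ depend only on $L$ and $\alpha$.*

## 4. Proofs

### 4.1. Notation and preliminaries

The constants $c$, $C$ and those implied by $\lesssim$ and $\asymp$ do not depend on $n$, $N$, $f$ or $g$. The space $W^{-k,p}$ is the dual of $W^{k,p'}$, where $1/p+1/p'=1$. We write $\Pi$ for convolution with $K_N$.

#### 4.1.1. Standard facts

The following hold uniformly in $f\in\Sigma_1$.

(E1) For each $\tau>0$, the kernel $p_f^\tau$ is bounded above and below by positive constants, and $p_f^\tau\lesssim\tau^{-d/2}$ for $\tau\le1$ (Aronson [3]). We write $\kappa\le p_f\le\kappa^{-1}$. The operator $P_f^\tau$ is a contraction of every $L^p$.

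(E2) For $1<p<\infty$, the operator $1+A_f$ is an isomorphism from $W^{2,p}$ onto $L^p$, with uniform bounds ([7, Chapter 9] and (E1)). By duality, $\|(1+A_f)^{-1}h\|_p\asymp\|h\|_{W^{-2,p}}$. Comparing quadratic forms gives $\|(1+A_f)^{\pm1/2}h\|\asymp\|h\|_{H^{\pm1}}$.

(E3) By the min-max principle, $\lambda_j\asymp j^{2/d}$. By (E1) with $\tau=1/(1+\lambda_j)$, we have $\|e_j\|_\infty\lesssim\lambda_j^{d/4}$. By (E2), $\|e_j\|_{W^{2,p}}\lesssim\lambda_j^{1+d/4}$ for each finite $p$. In particular, $z$ is bounded.

Let $f,g\in\Sigma_1$ and $u=f-g$, and let $(\lambda,e)$ be an eigenpair of $A_g$. Since $(A_f-\lambda)e=A_ue$, we have the identity used in [2, 18]:
$$(P_f^\tau-P_g^\tau)e=\Psi(A_f)A_ue,\qquad \Psi(y)=\frac{e^{-\tau y}-e^{-\tau\lambda}}{y-\lambda}=-\int_0^\tau e^{-\lambda(\tau-r)}e^{-ry}\,dr. \tag{4.1}$$
By Sobolev embedding, functions in $W^{1,q}$ with $q>\max(d,p')$ are multipliers of $W^{1,p'}$. Duality and (E3) then give
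$$\|A_ue\|_{W^{-2,p}}\lesssim\|u\nabla e\|_{W^{-1,p}}\lesssim\lambda^{C}\|u\|_{W^{-1,p}}. \tag{4.2}$$

#### 4.1.2. Technical lemmas

LEMMA 1. – *If $f\in\Sigma_s$, then $\|P_fh\|_{H^{s+1}}\lesssim\|h\|$. Hence $\|m\|_{H^{s+1}}\lesssim1$ for $f,g\in\Sigma_s$.*

*Proof.* – Let $\|h\|=1$ and $h_k=A_f^kP_fh=P_f^{1/2}(A_f^kP_f^{1/2}h)$. By (E1), each $h_k$ is bounded in $L^\infty$. By (E2), each is then bounded in $H^2\cap W^{1,\infty}$. Moreover,
$$-\Delta h_k=h_{k+1}/f+\nabla\log f\cdot\nabla h_k .$$
For $r\ge0$, the space $H^r\cap L^\infty$ is an algebra and is stable under composition with smooth functions [21, Chapter 13]. So $1/f$ and $\nabla\log f$ are bounded in $H^{s-1}\cap L^\infty$. It follows that if every $h_k$ is bounded in $H^{r+1}$ for some $0\le r\le s-1$, then every $h_k$ is bounded in $H^{r+2}$. Start from $r=s-\lfloor s\rfloor$ and iterate. □

LEMMA 2. – *For fixed $\tau>0$, for $p\in\{2,4\}$ and $f,g\in\Sigma_1$,*
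$$\Big(\int\|p_f^\tau(x,\cdot)-p_g^\tau(x,\cdot)\|^p\,dx\Big)^{1/p}\lesssim\|f-g\|_{W^{-1,p}}.$$

*Proof.* – The integral in (4.1) shows that $\Psi(A_f)$ has norm at most $\tau$ on $L^p$. Hence
$$(1+A_f)\Psi(A_f)=P_f^\tau-e^{-\tau\lambda}+(1+\lambda)\Psi(A_f)$$
has norm $O(1+\lambda)$ on $L^p$. With (E2) and (4.2), this gives
$$\|(P_f^\tau-P_g^\tau)e\|_p\lesssim\lambda^C\|u\|_{W^{-1,p}}. \tag{4.3}$$

Put $U=P_f^{\tau/2}-P_g^{\tau/2}$, so that $P_f^\tau-P_g^\tau=UP_g^{\tau/2}+P_f^{\tau/2}U$. The first term has kernel $\sum_je^{-\tau\lambda_j/2}(Ue_j)(x)e_j(y)$. It obeys the required bound by (4.3) and (E3).

The same argument with $f$ and $g$ exchanged shows that $UP_f^{\tau/4}$ has norm $O(\|u\|_{H^{-1}})$ on $L^2$. So does its adjoint $P_f^{\tau/4}U$. By (E1), $P_f^{\tau/2}U$ then maps $L^2$ into $L^\infty$ with norm $O(\|u\|_{H^{-1}})$. This bounds the $L^2$ norm of every row of its kernel, and $\|u\|_{H^{-1}}\lesssim\|u\|_{W^{-1,p}}$. □

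LEMMA 3. – *Let $f\in\Sigma_1$, let $F$ be a bounded function on $\mathbf T^3$, and put*
$$S=\frac1{n_1}\sum_{i\in I_b}F(X_{i-1},X_i,X_{i+1})-\mathbb E_fF(X_0,X_1,X_2).$$
*Conditionally on $(X_i,\ i\le\min I_b-2)$, for all $x>0$,*
$$\mathbb E_fS^2\lesssim\frac{\|F\|^2}n,\qquad \mathbb P_f\Big(|S|>C\|F\|\sqrt{\frac xn}+C\|F\|_\infty\frac xn\Big)\le Ce^{-x}.$$

The lemma therefore applies when $F$ is built from the data of earlier blocks.

*Proof.* – The conditional law of the remaining observations has density at most $\kappa^{-1}$ with respect to their stationary law. So we may drop the conditioning.

Split the sum according to $i$ modulo $3$. Disjoint consecutive triples form a stationary Markov chain. Its invariant law $\pi$ has a bounded density, and its transition operator $R$ has a kernel with values in $[\kappa,\kappa^{-1}]$ with respect to $\pi$. Thus $R$ contracts centred functions in $L^2(\pi)$ by the factor $1-\kappa$. This gives the variance bound.

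Now centre $F$, let $\sigma^2=\pi(F^2)$, and let $|\vartheta|\le1/\|F\|_\infty$. The function $G=e^{\vartheta F}-1$ satisfies $\pi(G^2)+|\pi(G)|\lesssim\vartheta^2\sigma^2$. Take $h$ of norm one in $L^2(\pi)$, and let $y$ be the norm of its centred part. The mean of $R(e^{\vartheta F}h)=Rh+R(Gh)$ has modulus at most $\sqrt{1-y^2}+C\vartheta^2\sigma^2+C|\vartheta|\sigma y$. Since $R$ maps $L^1(\pi)$ into $L^\infty$, its centred part has norm at most $(1-\kappa)y+C|\vartheta|\sigma$. Its squared norm is therefore at most
$$1-\kappa y^2+C|\vartheta|\sigma y+C\vartheta^2\sigma^2\le1+C'\vartheta^2\sigma^2 .$$
So a sum of $k$ terms has Laplace transform $\pi((Re^{\vartheta F})^k1)\le e^{Ck\vartheta^2\sigma^2}$. Chernoff's bound concludes. □

LEMMA 4. – *Let $f\in\Sigma_1$, $N\ge1$ and $a\in\{0,1\}$. Conditionally on the pilot $g\in\Sigma_1$,*
$$\mathbb E_f(Q_n-\|m\|^2)^2\lesssim\frac1n,\qquad \mathbb E_f\|w_1-\Pi m\|^2\lesssim\frac{N^d}n,$$
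$$\mathbb E_f\big(U_{N,a}-\|\Pi m\|_{H^a}^2\big)^2\lesssim\frac{N^{2a}\|m\|_{H^a}^2}n+\frac{N^{4a+d}}{n^2}.$$

*Proof.* – Since $p_f$ is symmetric, $(X_0,X_1,X_2)$ has density $p_f(x_1,x_0)p_f(x_1,x_2)$. Hence, for fixed $g$,
$$\mathbb E_f\big[z(X_1,X_0)\cdot z(X_1,X_2)\big]=\|m\|^2. \tag{4.4}$$
The first bound now follows from Lemma 3.

For a fixed function $h$, the variable $\langle w_b-\Pi m,h\rangle_{H^a}$ is of the form $S$, with $F(x_0,x_1,x_2)=z(x_1,x_2)\cdot(1-\Delta)^a\Pi h(x_1)$. Its second moment is thus $O(\|\Pi h\|_{H^{2a}}^2/n)$. Summing over the trigonometric basis, with $a=0$, gives the second bound. For the third, write
$$U_{N,a}-\|\Pi m\|_{H^a}^2=\langle w_1-\Pi m,\Pi m\rangle_{H^a}+\langle w_2-\Pi m,w_1\rangle_{H^a}. \tag{4.5}$$
In the last term, condition on the first two blocks and use $\mathbb E_f\|w_1\|_{H^{2a}}^2\lesssim N^{2a}\|m\|_{H^a}^2+N^{4a+d}/n$. □

### 4.2. Proof of Proposition 1

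For $\tau=1$ and bounded $\lambda$, we have $|\Psi(y)|\asymp(1+y)^{-1}$ on $[0,\infty)$. So, for fixed $J$ and $a\in\{0,1\}$, (4.1) and (E2) give
$$\|m\|_{H^a}^2\asymp\sum_{j\le J}\|A_ue_j\|_{H^{a-2}}^2 .$$
This is $O(\|u\|_{H^{a-1}}^2)$, by (4.2) if $a=0$ and because $\nabla e_j$ is bounded if $a=1$. We prove the reverse inequality for a suitable $J$.

(a) For $M\in[1,\infty]$, put $\|h\|_{(M)}=\|(1-M^{-2}\Delta)^{-1/2}h\|$. This is the $L^2$ norm when $M=\infty$, and it is equivalent to the $H^{-1}$ norm when $M$ is finite. Let $\iota_k$ be the $k$th coordinate vector. The Fourier coefficient of $A_ue^{\pm ix_k}$ at $\xi\pm\iota_k$ is
$$(1\pm\xi_k)\,\hat u(\xi). \tag{4.6}$$
We have $\sum_{k,\pm}(1\pm\xi_k)^2=2(d+|\xi|^2)$. A unit shift of $\xi$ changes $1+|\xi|^2/M^2$ by a factor at most $3$. Hence, with $h$ ranging over the $2d$ functions $\cos x_k$ and $\sin x_k$,
$$\|u\|_{(M)}\le C\sum_h\|(1-\Delta)^{-1/2}A_uh\|_{(M)}, \tag{4.7}$$
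where $C$ does not depend on $M$.

(b) Fix $q>\max(d,2)$. For $r\in W^{2,q}$, we claim that
$$\|(1-\Delta)^{-1/2}A_ur\|_{(M)}\le\|u\nabla r\|_{(M)}\le C\big(\|\nabla r\|_\infty+M^{d/q-1}\|r\|_{W^{2,q}}\big)\|u\|_{(M)}, \tag{4.8}$$
again with $C$ independent of $M$. The case $M=\infty$ is clear. For finite $M$, it suffices by duality to bound multiplication by $\nabla r$ for the norm $\|w\|+M^{-1}\|\nabla w\|$. The only term not controlled by $\|\nabla r\|_\infty$ is $M^{-1}\|w\nabla^2r\|$. By the Hölder and Gagliardo–Nirenberg inequalities, it is at most
$$CM^{-1}\|\nabla^2r\|_q\|w\|^{1-d/q}\|w\|_{H^1}^{d/q}\le CM^{d/q-1}\|r\|_{W^{2,q}}\big(\|w\|+M^{-1}\|\nabla w\|\big).$$

(c) As in [2], we approximate each $h$ by eigenfunctions. Put $c_j=e^{-\tau\lambda_j}\langle h,e_j\rangle$ and
$$r=h-\sum_{j\le J}c_je_j=(h-P_g^\tau h)+\sum_{j>J}c_je_j .$$
Since $A_gh$ is bounded, $h-P_g^\tau h$ is $O(\tau)$ in $L^\infty$ and, by (E2), bounded in $W^{2,q}$. The embedding $W^{2,q}\subset C^1$ is compact. So the gradient of $h-P_g^\tau h$ tends to zero in $L^\infty$ as $\tau\to0$, uniformly in $g$. For fixed $\tau$, the last sum tends to zero in $C^1$ as $J\to\infty$, uniformly in $g$, by (E3).

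We can thus choose $\tau$, and then $J$, to make $\|\nabla r\|_\infty$ as small as we wish. Then $\|r\|_{W^{2,q}}\le C(J)$. Take $M=\infty$ if $a=1$, and $M$ finite and large if $a=0$. By (4.8), the contribution of the remainders $r$ to (4.7) is at most $\frac12\|u\|_{(M)}$. Since $|c_j|\le1$, we obtain
$$\|u\|_{H^{a-1}}\lesssim\sum_{j\le J}\|A_ue_j\|_{H^{a-2}} .$$

Finally, $\|m\|\le\|p_f-p_g\|\lesssim\|u\|_{H^{-1}}$, by Bessel's inequality and Lemma 2. □

### 4.3. Proof of Propositions 2 and 3: upper bounds

Let $g^*\in\mathcal G$ be closest to $f$ in $H^{-1}$. The difference between the contrasts (2.3) at $g$ and at $g^*$ has mean $\|p_g-p_f\|^2-\|p_{g^*}-p_f\|^2$. Let $y=x+\log|\mathcal G|$. By Lemma 3, with probability at least $1-Ce^{-x}$, this difference is within $C\|p_g-p_{g^*}\|\sqrt{y/n}+Cy/n$ of its mean for all $g\in\mathcal G$. It is nonpositive at $\hat g(\mathcal G)$. Using Proposition 1, we get on this event
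$$\|\hat g(\mathcal G)-f\|_{H^{-1}}^2\lesssim\|g^*-f\|_{H^{-1}}^2+\frac{x+\log|\mathcal G|}n .$$
Proposition 2 follows with $x=(\nu+1)\log n$.

A ball of $H^s$ has metric entropy $O(\eta^{-d/(s+1)})$ at radius $\eta$ in $H^{-1}$ (see [8, Chapter 4]). Thus $\log|\mathcal G_s|\lesssim n^{d/(2s+2+d)}$. Integrating over $x$ gives $\mathbb E_f\|T_n^*-f\|_{H^{-1}}^2\lesssim n^{-2(s+1)/(2s+2+d)}$. The upper bound of Proposition 3 follows from (2.2) and Jensen's inequality. Its lower bound is proved in Section 4.5.2. □

### 4.4. Proof of Theorem 1: upper bound

For large $n$, (3.1) gives
$$\delta^4=\frac{\ell N^d}{n^2}\ \text{ and }\ N^d\le n\quad\text{if }d\le4s+4;\qquad \delta^4=\frac\ell n\ \text{ and }\ N^d\ge n\quad\text{if }d>4s+4. \tag{4.9}$$
In both cases $1\le\ell\le\nu\log n$ and $\varphi_n\le\psi_n(s)$, and $n\delta^2$ exceeds a positive power of $n$.

(a) *The characteristic.* Let $f\in\Sigma_0$. We show that $\mathbb P_f(\mathcal A^c)\le\alpha_n$. Call an event negligible if its probability is $O(n^{-\nu-1})$. By Propositions 1 and 2, $\|m\|^2\lesssim(\log n)/n$ outside a negligible event. We condition on a pilot with this property.

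Let $d>4s+4$. Apply Lemma 3 and (4.4) with $x=\ell+C$. With probability at least $1-\alpha_n/2$, we get $Q_n\le\|m\|^2+C\sqrt{\ell/n}\le C_*\delta^2$.

Let $d\le4s+4$. Then $\|\Pi m\|_\infty\lesssim N^{d/2}\|m\|\lesssim\sqrt{\log n}$. Apply Lemma 3 with $x=C\log n$ to $\langle w_1-\Pi m,\Pi m\rangle$, and to the values of $w_1$ on a grid of mesh $n^{-2}$. We have $\|K_N\|^2=\|K_N\|_\infty\lesssim n$, and $w_1$ has Lipschitz constant $O(n^2)$. So, outside a negligible event,
$$|\langle w_1-\Pi m,\Pi m\rangle|\lesssim(\log n)^2/n,\qquad\|w_1\|_\infty\lesssim\log n .$$
Now apply Lemma 3 to the last block, with $x=\ell+C$. By (4.5), with conditional probability at least $1-\alpha_n/2$,
$$U_{N,0}\le C\sqrt{\ell/n}\,\|w_1\|+C(\log n)^2/n .$$
This implies $\mathcal A$ when $C_*$ and $n$ are large.

In both cases, $\mathbb P_f(\mathcal A^c)\le\alpha_n/2+O(n^{-\nu-1})\le\alpha_n$. Hence $\chi_n(\rho_n^*)\le\varphi_n$.

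(b) *The risk.* Let $f\in\Sigma_s$ and condition on the pilot. Put
$$Y=\begin{cases}\big|U_{N,0}-\|\Pi m\|^2\big|+C_*\sqrt{\ell/n}\,\|w_1\|&\text{if }d\le4s+4,\\ \big|Q_n-\|m\|^2\big|&\text{if }d>4s+4.\end{cases}$$
By Lemma 1, $\|m-\Pi m\|\lesssim\delta$. So there is $C_1$ such that $\|m\|^2\le C_1\delta^2+Y$ on $\mathcal A$. By Lemma 4 and (4.9), $\mathbb E_f[Y^2\mid g]\lesssim\delta^2\|m\|^2+\delta^4$.

If $\|m\|^2\ge2C_1\delta^2$, Chebyshev's inequality gives $\mathbb P_f(\mathcal A\mid g)\lesssim\delta^2/\|m\|^2$. So in all cases $\|m\|^2\,\mathbb P_f(\mathcal A\mid g)\lesssim\delta^2$. By Proposition 1, (2.2) and Jensen's inequality,
$$\mathbb E_f\big[\|T_n^{(0)}-f\|^21_{\mathcal A}\big]\lesssim\big(\mathbb E_f[\|m\|^21_{\mathcal A}]\big)^{s/(s+1)}\lesssim\varphi_n^2. \tag{4.10}$$
The contribution of $\mathcal A^c$ to the risk is bounded by the upper bound of Proposition 3. □

### 4.5. Proof of Theorem 1: lower bound

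#### 4.5.1. Preliminaries

In this subsection $N$ is any large number and $\omega\in(0,1]$ is small. Constants do not depend on $\omega$. Put
$$\varepsilon=\omega N^{-s},\qquad\beta=\varepsilon/N .$$
Since $s\ge1$, we have $\varepsilon^2\le\beta$.

Let $\zeta\ne0$ be a smooth real radial function supported in $\{1\le|\xi|\le2\}$. Let $N'=5\lceil N\rceil$, and let $(x_k)$ be the regular grid of $\mathbf T$ with $N'^d$ points. For $v=(v_k)$, put
$$u_v(x)=\varepsilon\sum_kv_k\,N^{-d}\sum_\xi\zeta(\xi/N)e^{i\xi\cdot(x-x_k)} .$$
We draw $v$ uniformly in $[-1,1]^{N'^d}$ and write $\mathrm E$ for this expectation.

By Poisson summation, $N^{-d}\sum_\xi\zeta(\xi/N)e^{i\xi\cdot x}$ is the periodization of a fixed Schwartz function evaluated at $Nx$. So the moduli of its translates by the $x_k$ have a bounded sum. The same holds with $\xi\zeta(\xi)$ or $\xi\zeta(\xi)/|\xi|^2$ in place of $\zeta$. Therefore
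$$\|u_v\|_\infty\lesssim\varepsilon,\qquad\|\nabla u_v\|_\infty\lesssim\varepsilon N,\qquad\|u_v\|_{W^{-1,4}}\lesssim\|\nabla\Delta^{-1}u_v\|_\infty\lesssim\beta. \tag{4.11}$$

The frequencies of $u_v$ are distinct modulo $N'$. So the discrete Parseval identity gives
$$\|u_v-u_{v'}\|\lesssim\varepsilon N^{-d/2}|v-v'|,\qquad\|u_v-u_{v'}\|_{H^{-1}}\lesssim\beta N^{-d/2}|v-v'|. \tag{4.12}$$
For the same reason,
$$\mathrm E\big[\hat u_v(\xi)\hat u_v(\xi')\big]=\gamma_\xi1_{\{\xi'=-\xi\}},\qquad \gamma_\xi=\tfrac13\varepsilon^2N^{-2d}N'^d\zeta(\xi/N)^2,\qquad\bar\gamma:=\sum_\xi\gamma_\xi\asymp\varepsilon^2. \tag{4.13}$$

Our prior is the law of
$$f_v=f_0+u_v+u_*,\qquad u_*=\frac{\bar\gamma}{d\,f_0}.$$
The norms of $u_v+u_*$ in $H^s$ and $W^{1,\infty}$ are $O(\omega)$. So $f_v\in\Sigma_s$ when $\omega$ is small.

Put $D_v=p_{f_v}-p_{f_0}$. By Lemma 2, (4.11) and (4.12),
$$\int\|D_v(x,\cdot)\|^4dx\lesssim\beta^4,\qquad\|D_v-D_{v'}\|\lesssim\beta N^{-d/2}|v-v'|. \tag{4.14}$$

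The vector $v$ is a Lipschitz image of a standard Gaussian vector. So Gaussian concentration [8, Chapter 2] gives, for every Lipschitz function $F$ on the cube,
$$\mathrm E\,e^{F(v)}\le\exp\big(\mathrm EF(v)+C\operatorname{Lip}(F)^2\big). \tag{4.15}$$

Oscillations of amplitude $\varepsilon$ lower the effective diffusivity by an amount of order $\varepsilon^2$, which would be easy to detect. The term $u_*$ compensates for this, as the next lemma shows. Its proof is in Appendix A.

LEMMA 5. – *We have $\|\mathrm ED_v\|\lesssim\beta^2$.*

Let $\bar{\mathbb P}=\mathrm E\,\mathbb P_{f_v}$, regarded as a law of $(X_0,\dots,X_n)$.

LEMMA 6. – *We have*
$$\mathbb E_{f_0}\Big(\frac{d\bar{\mathbb P}}{d\mathbb P_{f_0}}\Big)^2\le\exp\big(Cn\beta^4+Cn^2\beta^4N^{-d}\big).$$

*Proof.* – Let $v'$ be an independent copy of $v$. Let $\mathcal K$ be the operator with kernel $\mathcal K(x,y)=(p_{f_v}p_{f_{v'}}/p_{f_0})(x,y)$. Since $X_0$ is uniform under every $\mathbb P_f$, the left side equals $\mathrm E\langle1,\mathcal K^n1\rangle$.

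(a) The kernel $\mathcal K$ is symmetric, with values in $[\kappa^3,\kappa^{-3}]$. So the operator norm $\Lambda$ of $\mathcal K$ is an eigenvalue, $\Lambda\ge\kappa^3$, and a corresponding unit eigenfunction $h$ satisfies $\|h\|_\infty\le\kappa^{-6}$.

The rows of $D_v$ integrate to zero. Hence
$$\int\mathcal K(x,y)\,dy=1+V(x),\qquad V(x)=\int\frac{D_vD_{v'}}{p_{f_0}}(x,y)\,dy .$$
By (4.14) and the Cauchy–Schwarz inequality, $\|V\|^2\lesssim\beta^4$.

Write $\bar V=\int V$ and $\bar h=\int h$. By symmetry of the kernel,
$$\begin{aligned}\Lambda&=1+\int Vh^2-\frac12\iint\mathcal K(x,y)\big(h(x)-h(y)\big)^2dx\,dy\\&\le1+\bar V+\int(V-\bar V)(h^2-\bar h^2)-\kappa^3\|h-\bar h\|^2\\&\le1+\bar V+C\|V\|\,\|h-\bar h\|-\kappa^3\|h-\bar h\|^2\\&\le1+\bar V+C\beta^4 .\end{aligned}$$
Thus $\langle1,\mathcal K^n1\rangle\le\Lambda^n\le\exp(n\bar V+Cn\beta^4)$.

(b) We have $\bar V=[D_v,D_{v'}]$, where $[\cdot,\cdot]$ is the scalar product of $L^2(\mathbf T^2)$ with weight $1/p_{f_0}$. By (4.14), $\bar V$ is Lipschitz in each of $v$ and $v'$, with constant $C\beta^2N^{-d/2}$. Apply (4.15) first in $v$ and then in $v'$:
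$$\mathrm E\,e^{n\bar V}\le\exp\big(n[\mathrm ED_v,\mathrm ED_v]+Cn^2\beta^4N^{-d}\big).$$
Lemma 5 concludes. □

LEMMA 7. – *There are $c_1,c>0$ such that, for large $N$, every $L^2$ ball of radius $c_1\varepsilon$ has prior mass at most $e^{-cN^d}$. Moreover, every estimator $T_n$ satisfies*
$$\mathrm E\,\mathbb P_{f_v}\big(\|T_n-f_v\|\le c_1\varepsilon\big)\lesssim(1+n\beta^2)N^{-d}.$$

*Proof.* – Fix $h\in L^2$ and let $F(v)=\|f_v-h\|$. Then $\mathrm EF^2\ge\bar\gamma$, and $\operatorname{Lip}(F)\lesssim\varepsilon N^{-d/2}$ by (4.12). By (4.15), $F$ has variance $O(\varepsilon^2N^{-d})$, so $\mathrm EF\ge\sqrt{\bar\gamma}/2$ for large $N$. By (4.15) again, the event $F\le\sqrt{\bar\gamma}/4$ has probability at most $e^{-cN^d}$. This is the first claim.

Let $\mathbb Q$ be the joint law of $v$ and the data. Let $\mathbb Q_0$ be the product of the prior and $\mathbb P_{f_0}$. The Kullback–Leibler divergence of $\mathbb Q$ from $\mathbb Q_0$ is at most $n\,\mathrm E[D_v,D_v]\lesssim n\beta^2$. The event $B=\{\|T_n-f_v\|\le c_1\varepsilon\}$ satisfies $\mathbb Q_0(B)\le e^{-cN^d}$. The second claim follows from Fano's inequality in the form
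$$\mathbb Q(B)\log\frac1{\mathbb Q_0(B)}\le\mathrm{KL}(\mathbb Q,\mathbb Q_0)+\log2 .\qquad\square$$

#### 4.5.2. Completion of proof

We first finish the proof of Proposition 3. Take $f_0=1$ and $N=n^{1/(2s+2+d)}$, so that $n\beta^2N^{-d}=\omega^2$. For small $\omega$ and large $n$, Lemma 7 gives
$$\inf_{T_n}\sup_{f\in\Sigma_s}\mathbb P_f\big(\|T_n-f\|>c\,\psi_n(s)\big)\ge\tfrac12, \tag{4.16}$$
which is the required lower bound.

Now take $f_0$ from Assumption A2 and $N$ from (3.1). Then $\varepsilon=\omega\varphi_n$ and $\beta=\omega\delta$. By (4.9), both $n\delta^4$ and $n^2\delta^4N^{-d}$ are at most $\ell$. Fix $\omega$ so small that the bound of Lemma 6 is at most $e^{\ell/2}=\alpha_n^{-1/2}$. By the Cauchy–Schwarz inequality, for any event $B$,
$$\mathbb P_{f_0}(B)\ge1-\alpha_n\quad\Longrightarrow\quad\bar{\mathbb P}(B)\ge1-\alpha_n^{1/4}\ge\tfrac12. \tag{4.17}$$
Also $n\beta^2N^{-d}\le(\ell N^{-d})^{1/2}\to0$, so the bound of Lemma 7 tends to zero. Hence, for large $n$, every such event $B$ and every estimator $T_n$ satisfy
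$$\sup_{f\in\Sigma_s}\mathbb P_f\big(B,\ \|T_n-f\|>c_1\omega\varphi_n\big)\ge\tfrac13. \tag{4.18}$$

Apply this to $B=\{\rho_n\le r\}$, where $r>\chi_n(\rho_n)$. We get $\mathbf R_n(T_n,\rho_n)\ge(c_1\omega\varphi_n)^2/(3r^2)$. Letting $r$ decrease to $\chi_n(\rho_n)$ proves (ii). Optimality follows from (i) and (ii). □

### 4.6. Proof of Theorem 2

(i) Suppose that an honest ball has size $r$ on $\Sigma_t$. Then $\mathbb P_f(\|T_n-f\|>r)\le2\alpha\le1/8$ on $\Sigma_t$. So (4.16), with $t$ in place of $s$, forces $r>c\psi_n(t)$.

Next apply (4.18) with $f_0=1$, $\alpha_n=\alpha$ and $B=\{\hat r_n\le r\}$. If $r\le c_1\omega\varphi_n$, the maximal probability of noncoverage would be at least $1/3>\alpha$. Since $\varphi_n\asymp n^{-2s/(4s+4+d_*)}$ for fixed $\alpha$, part (i) follows.

(ii) Constants may now depend on $\alpha$. Use the pilot $g=\hat g(\mathcal G_t)\in\Sigma_t$. Put
$$N=\begin{cases}n^{2/(4s+4+d)}&\text{if }d\le4s+4,\\ n^{2/(4t+4+d)}&\text{if }d>4s+4,\end{cases}\qquad\eta=\frac{N^{d/2}}n .$$
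Thus $\eta=N^{-2s-2}$ in the first case and $\eta=N^{-2t-2}$ in the second. In both cases $N^2\eta\le r_n^2$. Define
$$Z_n=\begin{cases}N^{-2s}&\text{if }d\le4s+4,\\ \big(|Q_n-U_{N,0}|+n^{-1/2}+\eta\big)^{s/(s+1)}&\text{if }d>4s+4,\end{cases}$$
and, for a large constant $C_*$,
$$\hat r_n^2=C_*\big(|U_{N,1}|+N^2\eta+Z_n\big).$$
The difference $Q_n-U_{N,0}$ measures the part of $m$ that lies above frequency $N$.

(a) *Coverage.* Let $f\in\Sigma_s$. By Lemma 4, Chebyshev's inequality and $1/n\le\eta$, with probability at least $1-\alpha/2$ we have both
$$\big|U_{N,1}-\|\Pi m\|_{H^1}^2\big|\le\tfrac12\|m\|_{H^1}^2+CN^2\eta,\qquad \big|Q_n-U_{N,0}-\|m-\Pi m\|^2\big|\le C(n^{-1/2}+\eta). \tag{4.19}$$
On this event, Lemma 1 and interpolation give
$$\|m-\Pi m\|_{H^1}^2\lesssim\|m-\Pi m\|^{2s/(s+1)}\lesssim Z_n .$$
Hence, by Proposition 1,
$$\|f-g\|^2\lesssim\|m\|_{H^1}^2\lesssim|U_{N,1}|+N^2\eta+Z_n .$$
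So $\|f-g\|\le\hat r_n$ if $C_*$ is large.

(b) *Size.* Let $f\in\Sigma_t$. By Propositions 1 and 3, $\|m\|_{H^1}\lesssim\psi_n(t)$ with probability at least $1-\alpha/2$. Together with (4.19), this gives $|U_{N,1}|\lesssim r_n^2$. If $d\le4s+4$, then $Z_n\le r_n^2$ and we are done.

Let $d>4s+4$. Lemma 1 with $t$ in place of $s$ gives $\|m-\Pi m\|^2\lesssim\eta$. So, by (4.19),
$$Z_n\lesssim n^{-s/(2s+2)}+\eta^{s/(s+1)} .$$
The first term is at most $r_n^2$. Since $\eta=n^{-4(t+1)/(4t+4+d)}$, the first condition in (3.2) is equivalent to $\eta\le n^{-1/2}$, and the second is equivalent to $\eta^{s/(s+1)}\le\psi_n(t)^2$. Under either condition, $Z_n\lesssim r_n^2$.

(c) By Proposition 3, the ball with centre $T_n^*$ and radius $C\psi_n(s)$ has coverage $1-\alpha/2$ for large $C$. Report whichever of the two balls has the smaller radius. It has all the stated properties.

If $s\ge2$, then $(s-1)t+2s\ge t-s$, so $d>4t+4$ implies the second condition in (3.2). Finally, $r_n=O(\psi_n(t))$ if and only if $t/(2t+2+d)\le2s/(4s+4+d_*)$, that is, $t(d_*+4)\le2s(d+2)$. □

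### 4.7. Proof of Theorem 3

The level in (i) was established in Section 4.4(a). Since $T_n^{(0)}\in\Sigma_0$, the bound (4.10) gives $h^2\,\mathbb P_f(\mathcal A)\le C$ on $\mathcal W_n(h)$.

For (ii), use the prior of Section 4.5.2. By (4.17), a test of level $\alpha_n$ accepts with $\bar{\mathbb P}$-probability at least $1/2$. By Lemma 7, the functions within $c_1\varepsilon/2$ of $\Sigma_0$ have prior mass at most $|\mathcal G_0|e^{-cN^d}$ for large $n$, and this tends to zero. The claim follows for the set $\mathcal W_n(c_1\omega/2)$. □

### 4.8. Proof of Theorem 4

We use the interpolation inequality
$$\|u\|^6\le\|u\|_{H^{-2}}^2\|u\|_{H^1}^4. \tag{4.20}$$

(i) Write the generator as $-A=\Gamma:\nabla^2+B\cdot\nabla$, and let $A_0$ and $B_0$ correspond to the null. Build $z$ and $Q_n$ from the first $J$ eigenpairs of $A_0$. The process is reversible and has a spectral gap that is uniform over the class. So $Q_n$ has variance $O(1/n)$ and, as in (4.4),
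$$\mathbb EQ_n=\sum_{j\le J}\|(e^{-A}-e^{-\lambda_j})e_j\|_{L^2(\mu)}^2 .$$
This vanishes under the null. In general, the spectral theorem gives, as in Section 4.2,
$$\mathbb EQ_n\gtrsim\sum_{j\le J}\|(1+A)^{-1}(A-A_0)e_j\|_{L^2(\mu)}^2\gtrsim\sum_{j\le J}\|\mu(A-A_0)e_j\|_{H^{-2}}^2 .$$
The last step is dual to the bound $\|(1+A)w\|_{L^2(\mu)}\lesssim\|w\|_{H^2}$. Now
$$\mu(A_0-A)e_j=\mu(\Gamma-\Gamma_0):\nabla^2e_j+\mu(B-B_0)\cdot\nabla e_j .$$

The eigenfunctions of $A_0$ are smooth and, together with the constants, span a dense subspace of $C^2(\mathbf T)$. By compactness, there is $J$ such that, at every $x$, the pairs $(\nabla^2e_j(x),\nabla e_j(x))$, $j\le J$, span all pairs formed by a symmetric matrix and a vector. The linear system above then has a smooth left inverse. Therefore $\|\mu(\Gamma-\Gamma_0)\|_{H^{-2}}^2\lesssim\mathbb EQ_n$, and (4.20) gives $\|\Gamma-\Gamma_0\|^6\lesssim\mathbb EQ_n$. Reject when $Q_n>C'n^{-1/2}$ and apply Chebyshev's inequality.

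(ii) Here constants depend only on $L$. In every dimension, the spectral gap of $A_f$ is at least $1/L$. So $\hat c_l$ has variance $O(1/n)$. Its mean is $c_l=d^{-1}\sum_k\langle h_k,P_f^lh_k\rangle$, where $h_k=e^{ix_k}$.

The spectral gap and Jensen's inequality show that $c_1=e^{-\theta}$ for some $\theta\in[L^{-1},L]$. Since $P_f$ is self-adjoint,
$$c_2-c_1^2=\frac1d\sum_k\|(P_f-e^{-\theta})h_k\|^2 .$$
This vanishes if $f$ is constant.

In general, put $u=f-\theta$ and note that $(\theta,h_k)$ is an eigenpair of $A_\theta$. We have $\|(1+A_f)w\|\le(1+2L)\|w\|_{H^2}$. By (4.1), duality, (4.6) and the symmetry $|\hat u(\xi)|=|\hat u(-\xi)|$,
$$c_2-c_1^2\gtrsim\frac1d\sum_k\|A_uh_k\|_{H^{-2}}^2\ge\frac1{9d}\sum_\xi\frac{(d+|\xi|^2)\,|\hat u(\xi)|^2}{(1+|\xi|^2)^2}\ge\frac19\|u\|_{H^{-2}}^2 .$$
Since $\|u\|_{H^1}\le2L$, (4.20) gives $c_2-c_1^2\gtrsim\|u\|^6\ge\|f-\int f\|^6$. Chebyshev's inequality concludes. □

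## Appendix A. Proof of Lemma 5

Write $A=A_{f_0}$ and $U=P_{f_v}^{1/2}-P_{f_0}^{1/2}$. Then $D_v$ is the kernel of
$$UP_{f_0}^{1/2}+P_{f_0}^{1/2}U+U^2 .$$
By Lemma 2, $U^2$ has Hilbert–Schmidt norm $O(\beta^2)$. The first two terms are adjoint to each other, and $U$ annihilates constants. By (E3), it is therefore enough to prove that
$$\|(\mathrm EU)e\|\lesssim\lambda^C\beta^2 \tag{A.1}$$
for each eigenpair $(\lambda,e)$ of $A$ with $\lambda>0$. Since $f_0$ is smooth, each derivative of $e$ is bounded by a constant times a power of $\lambda$.

(a) *Reduction to the second order.* Let $\mathcal C$ be the contour $\{-1+re^{\pm i\pi/4}:r\ge0\}$, oriented around $[0,\infty)$, and let $R_\sigma=(\sigma-A)^{-1}$ for $\sigma\in\mathcal C$. For $y\ge0$ we have $|\sigma-y|\ge(1+y)/\sqrt2$. So $R_\sigma$ is bounded from $H^{-1}$ to $H^1$, uniformly in $\sigma$. Also, $A_u$ has norm at most $\|u\|_\infty$ from $H^1$ to $H^{-1}$. With $u=u_v+u_*$ and $N$ large, the Neumann series converges and
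$$U=\frac1{2\pi i}\int_{\mathcal C}e^{-\sigma/2}\sum_{k\ge1}R_\sigma(A_uR_\sigma)^k\,d\sigma .$$

Terms of odd degree in $u_v$ have mean zero. Moreover $\|u_v\|_\infty\lesssim\varepsilon$ and $\|u_*\|_\infty\lesssim\varepsilon^2$. Hence, in $L^2$,
$$(\mathrm EU)e=\frac1{2\pi i}\int_{\mathcal C}\frac{e^{-\sigma/2}}{\sigma-\lambda}\,R_\sigma\big(A_{u_*}e+\mathrm E[A_{u_v}R_\sigma A_{u_v}]e\big)\,d\sigma+O(\varepsilon^4).$$
Since $\varepsilon^4\le\beta^2$, the bound (A.1) will follow from
$$\big\|A_{u_*}e+\mathrm E[A_{u_v}R_\sigma A_{u_v}]e\big\|_{H^{-1}}\lesssim(1+|\sigma|)^2\lambda^C\beta^2. \tag{A.2}$$

(b) *Expansion at high frequency.* Write $E_\xi(x)=\exp(i\xi\cdot x)$. By (4.13),
$$\mathrm E[A_{u_v}R_\sigma A_{u_v}]e=\operatorname{div}\sum_\xi\gamma_\xi\,E_{-\xi}\nabla w_\xi,\qquad w_\xi=R_\sigma\big(E_\xi\,(i\xi\cdot\nabla e+\Delta e)\big).$$
Only the frequencies $N\le|\xi|\le2N$ contribute. For a smooth function $q$,
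$$E_{-\xi}(\sigma-A)(E_\xi q)=-f_0|\xi|^2q+\mathcal L_\xi q+(\sigma-A)q,\qquad\mathcal L_\xi q=i\big(2f_0\,\xi\cdot\nabla q+q\,\xi\cdot\nabla f_0\big).$$
Define
$$q_1=\frac{-i\xi\cdot\nabla e}{f_0|\xi|^2},\qquad q_2=\frac{\mathcal L_\xi q_1-\Delta e}{f_0|\xi|^2},\qquad q_3=\frac{\mathcal L_\xi q_2+(\sigma-A)q_1}{f_0|\xi|^2}.$$
Each $q_k$ is homogeneous of degree $-k$ in $\xi$ and has parity $(-1)^k$. By construction,
$$(\sigma-A)\big(E_\xi(q_1+q_2+q_3)-w_\xi\big)=E_\xi\big(\mathcal L_\xi q_3+(\sigma-A)(q_2+q_3)\big).$$
The right side is $O((1+|\sigma|)^2\lambda^CN^{-2})$ in $L^2$. Apply $R_\sigma$, which is bounded from $L^2$ to $H^1$, and take gradients. We obtain, in $L^2$,
$$E_{-\xi}\nabla w_\xi=\frac{\xi\,(\xi\cdot\nabla e)}{f_0|\xi|^2}+\big(\nabla q_1+i\xi q_2\big)+O\big((1+|\sigma|)^2\lambda^CN^{-2}\big).$$

(c) *Cancellation.* The middle term is odd in $\xi$, so it disappears when summed against $\gamma_\xi$. The weights $\gamma_\xi$ are invariant under permutations and sign changes of the coordinates. Hence
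$$\sum_\xi\gamma_\xi\frac{\xi\otimes\xi}{|\xi|^2}=\frac{\bar\gamma}d\,\mathrm{Id}.$$
The first term therefore contributes $\operatorname{div}(u_*\nabla e)=-A_{u_*}e$. The remainder contributes $O((1+|\sigma|)^2\lambda^C\bar\gamma N^{-2})$ in $H^{-1}$, and $\bar\gamma N^{-2}\asymp\beta^2$. This proves (A.2) and the lemma. □
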